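# Packet Routing with Random Ranks Can Take Nearly Congestion × Dilation Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that greedy routing with fixed random priorities and unbounded queues can take $\Omega(cd/\log d)$ steps, with high probability, on paths with congestion $c$ and dilation $d$, for all $d\ge c\ge 2$. The example uses shortest paths in a leveled network of degree 3, and its size is polynomial in $d$. For problems of this size the bound is tight whenever $d$ is polynomial in $c$.

## 1 Introduction

When several packets need the same wire, a switch must decide which goes first. One of the simplest solutions is to give each packet a random priority once and for all. This paper studies how long routing can take under that rule.

We work in the store-and-forward model. The network is a directed graph, and each of $N$ packets has a prescribed path that repeats no edge. Time proceeds in synchronous steps, an edge carries one packet per step, and queues are unbounded. The *congestion* $c$ is the largest number of paths through an edge, and the *dilation* $d$ is the length of the longest path. In the *random-rank strategy*, the packets draw independent ranks uniformly from an interval. At every step, each edge forwards the packet of smallest rank among those waiting for it.

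Any strategy that never idles an edge needlessly finishes within $cd$ steps. At the other extreme, Leighton, Maggs, and Rao [5] proved that a schedule of length $O(c+d)$ always exists. They also showed that random ranks need not find one. Their Observation 4.3 gives an $n$-node network with $c,d=O(\log n/\log\log n)$ on which the expected time is $\Omega((\log n/\log\log n)^{3/2})$. This is the strongest lower bound for the strategy that we know of. It is obtained by repeating a small network exponentially many times, so that one copy receives an unlucky ordering. It leaves open the possibility that random ranks always finish in $O(c+d)$ steps plus a polylogarithmic term.

We show that random ranks can be almost as slow as the trivial bound allows. Section 2 proves that, for $c\ge 2\log N$, the strategy finishes in $O(c+cd/\log(c/\log N))$ steps with high probability. The main result, in Section 3, gives for all $d\ge c\ge 2$ a problem with at most $d^{10}$ nodes and packets on which it takes $\Omega(cd/\log d)$ steps with high probability. Thus, for $c\le d\le c^{O(1)}$, the worst case over problems of this size is
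$$\Theta(cd/\log c).$$
For $c=d$, the strategy is slower than the optimal schedule by a factor of $\Omega(d/\log d)$. This factor is a power of the size of the network, whereas the factor in [5] is $\sqrt{\log n/\log\log n}$. Section 4 adds initial delays. For $d\ge c^5$, and on paths that need not be shortest, a lower bound of $\Omega(cd/\log c)$ survives any choice of delays up to $d/c^4$.

The network in the main result is *leveled*, meaning that every edge goes from one level to the next. In particular, all of the paths are shortest paths. The result therefore marks the limits of two known upper bounds. First, random ranks route in $O(c+H+\log N)$ steps on a leveled network of depth $H$, with high probability [4, 9]. Our example shows that replacing the depth by the dilation makes this bound false by a polynomial factor. Second, Meyer auf der Heide and Vöcking [7] route along arbitrary shortest paths in $O(c+d+\log N)$ steps by increasing a packet's rank as it moves. Our example shows that the increase cannot be omitted. The lower bound does not apply to on-line algorithms in general, since Ostrovsky and Rabani [8] achieve $O(c+d+\log^{1+\varepsilon}N)$ steps.

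Large lower bounds were already known for deterministic rules. Observation 4.2 of [5] gives $\Omega(cd/\log c)$ for rules that ignore the future paths of the packets, in a network of size exponential in $d$. Cidon, Kutten, Mansour, and Peleg [3] give $\Omega(d\sqrt N+N)$ for several greedy rules on arbitrary paths. On shortest paths, every greedy rule finishes within $d+N-1$ steps [6], so an example like ours needs polynomially many packets.

From Example 3 of [5] we borrow the device of sending high-priority packets on a detour so that they delay the same packets again. The idea of letting one wave of packets hold up the next is familiar from adversarial queuing theory [1, 2]. There, the adversary can inject each wave when it is needed. Here all packets are present from the start, and their priorities are unknown when the paths are chosen.

The results also apply to job shops with unit-length operations in which no job visits a machine twice. The jobs play the part of packets and the machines that of edges. The random-rank strategy is then list scheduling with a random list of the jobs.

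We do not determine the worst case when $c$ is much larger than $d$. We also do not know whether every routing problem has some fixed order of priorities, chosen off-line, that gives a schedule of length $O(c+d)$.

## 2 An upper bound

We begin by showing that random ranks save a logarithmic factor over the trivial bound, unless $N$ is very large. Throughout, $\log$ denotes the logarithm to base 2.

**Theorem 2.1** *For any $N\ge2$ packets whose paths are edge-simple and have congestion $c\ge 2\log N$ and dilation $d$, the random-rank strategy finishes in $O(c+cd/\log(c/\log N))$ steps with probability at least $1-N^{-3}$.*

**Proof:** Let $w=\lceil 6\log N\rceil$ and $K=\lceil 6c/w\rceil$, so that $K\le c\le N$ and $Kw\le 10c$. Divide the range of the ranks into $K$ equal intervals. This divides the packets into classes $1,\dots,K$, in increasing order of rank.

Call an edge *crowded* if it is used by $w$ or more packets of one class. The probability of this is at most $K(ec/wK)^w\le N^{-5}$. At most $Nd$ edges are used, so by Markov's inequality there are at most $d/N$ crowded edges with probability at least $1-N^{-3}$. Assume that this is so. Then each packet spends at most $d$ steps in all at crowded edges.

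Let $F_i$ be the first time by which classes $1,\dots,i$ have been delivered, with $F_0=0$. Call the steps in $(F_{j-1},F_j]$ *era* $j$, and let $x_j$ be their number. Put $x_j=0$ for $j>K$. We claim that for every $i$,
$$\sum_{j\le i}\frac{x_j}{i-j+1}\le 2w(d+\log K)+d. \tag{1}$$

If $x_i=0$, the sum is at most the sum for $i-1$. Otherwise, follow a packet of class $i$ that is delivered at step $F_i$. Give each step of era $j$ the weight $1/(i-j+1)$, so that the sum in (1) is the weight of the packet's journey. Break the journey after each edge crossing, and also wherever $s=\lfloor\log(i-j+1)\rfloor$ changes. This gives at most $d+\log K$ pieces.

During one piece our packet is at a single edge, and a different packet crosses that edge at each step. The classes of these packets lie in $(i-2^{s+1},i]$, because smaller classes have been delivered and larger ones must wait. If the edge is not crowded, the piece therefore has at most $2^{s+1}w$ steps, each of weight at most $2^{-s}$. The pieces at crowded edges have total weight at most $d$. This proves (1).

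Now sum (1) over $i=1,\dots,2K$. Each $x_j$ with $j\le K$ receives a coefficient of at least $\ln(K+1)$. Hence
$$F_K\le \frac{2K\,(2w(d+\log K)+d)}{\ln(K+1)}=O\!\left(c+\frac{cd}{\log(c/\log N)}\right).\qquad\square$$

## 3 An $\Omega(cd/\log d)$-step example

Our strategy is to organize the packets into $G=\Theta(c/\log d)$ generations. Each generation in turn spends $\Theta(d)$ steps moving along its paths, and while doing so holds up all of the later generations. The later generations must wait without using up their own paths, so most of their waits have to be long. A generation whose turn is about $2^k$ turns away will be stopped for $\Theta(2^k\log d)$ steps at a time.

For this to work, the packets that do the stopping must have smaller ranks than those they stop. We send many packets along each path, and allow those whose ranks are below a threshold to escape. Releasing a prescribed number of packets locates the threshold only to within about $\sqrt c$ packets, which leaves room for only about $\sqrt c$ generations. Section 3.2 reduces the error to $O(\log d)$ by making the network average many independent thresholds.

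The construction has integer parameters $u$, $G$, and $P$. We put
$$h=32u,\qquad m=64Gh,\qquad L=\lfloor\log G\rfloor,$$
and assume that
$$u\ge 20\ln c,\qquad 20m\le\min(c,P),\qquad G\ge G_0, \tag{2}$$
where $G_0$ is a sufficiently large absolute constant. Note that $L+1\le u$. All implied constants are absolute.

### 3.1 Bundles, junctions, and gates

A *bundle* is a set of packets with a common path, called its *route*. For now we let the sizes of the bundles be random. Each bundle has an independent Poisson process of rate 1 on $(0,\infty)$, and the points in $(0,32Gh]$ are the ranks of its packets. The sizes will be fixed at the end.

For $0\le i<16G$, *cell* $i$ is the interval $(2ih,2(i+1)h]$. A bundle is *regular* if it has between $h$ and $4h$ ranks in every cell. It then has between $m/4$ and $m$ packets. By the Chernoff bounds, a bundle is irregular with probability at most $32Ge^{-h/4}\le e^{-u}$.

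Each route begins with an edge of its own, leaving a source of its own. We extend routes by two operations, always using new nodes.

- To *pad* a route is to append edges that no other route uses.
- To *join* two routes is to append three edges to each. The middle edge is common to the two routes, and the others are private. We call this a *junction*.

The resulting *base network* is acyclic and has degree at most 3. No edge lies on more than two routes. Packets wait only at first edges and common edges, and the packets of a bundle remain in order of rank. The lengths of all paddings will be computed from the parameters alone, without reference to the ranks.

To obtain a leveled network, we *unroll* the base network toward a node $v^*$, in the manner of the usual time expansion of a graph. There is a node $(v,i)$ whenever the base network has a directed path of length $i$ from $v$ to $v^*$. For each base edge $v\to v'$ and each node $(v',i)$, there is an edge $(v,i+1)\to(v',i)$. At every copy of a source we start a copy of its bundle, with independent ranks. This copy follows the route for as long as the route stays in the unrolled network.

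The unrolled network is leveled and has degree at most 3. Each copy of a base edge is used by exactly one copy of each bundle that uses the base edge, and that copy has traversed the whole earlier part of its route.

We analyze the two networks together. A statement about a bundle at some point of its route refers to every copy whose route reaches that point. At a junction, a copy of one bundle meets some copy of the other. **We never assume that the same two copies meet twice.**

The *time* of a packet is the step at which it crosses the last edge constructed so far on its route. Its *lag* is its time minus the length of the route, that is, the number of steps it has waited. After the first edge, the lags in a bundle are $0,1,2,\dots$. Padding does not change them.

A *train* is a sequence of packets of one bundle, possibly empty, with increasing ranks and consecutive times. The time and lag of a train are those of its first position. A packet receives *slot* $t$ at a junction if its time afterward is $t+3$. Thus a packet that is not delayed receives the slot equal to its time before the junction.

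**Lemma 3.1** *Junctions have the following properties.*

1. *If the only packets are two trains with time $t$, one from each bundle, then they receive the slots $t,t+1,\dots$ in order of rank.*
2. *Suppose that the only packets are a train $X$ with time $t$, and packets of the other bundle with times $t\le y_0<y_1<\cdots$ whose ranks exceed all ranks in $X$. Then $X$ is not delayed, and the other packets use the slots $\max(y_i,t+|X|+i)$, $i=0,1,\dots$.*
3. *Suppose that the packets are divided into groups that would use disjoint sets of slots if each group were alone. Then every group behaves as if it were alone.*

**Proof:** For part 1, the packet with $i$ predecessors in the merged order has at most $i$ predecessors in its own train, so it is available for slot $t+i$. For part 2, $X$ takes the first $|X|$ slots, after which the edge works whenever a packet is waiting. For part 3, superimpose the schedules of the groups. In the result, a packet waits only while one of smaller rank is crossing, and this property determines the schedule. $\square$

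The next lemma lets the early packets of a bundle pass while stopping the rest. We call this operation *gate* $(a,b)$.

**Lemma 3.2** *Suppose that all bundles are regular. Let $V$ be a bundle whose route has length at least $m$ and whose lags are less than $9m$. Let $a$ and $b\ge a+4h$ be integers such that the first $16h$ packets of $V$ have lags less than $a$. Let $y_0<y_1<\cdots$ be those lags of $V$ that are at least $a$.*

*By adding $3\lceil(b-a)/4h\rceil$ edges to the route of $V$, we can change each $y_i$ to $\max(y_i,b+i)$ and leave the other lags unchanged. This uses at most $m$ new bundles, whose routes are at most $b+O(m)$ edges longer than that of $V$.*

**Proof:** We first prepare a new bundle $C$. For $s=0,\dots,9m/h-1$, join $C$ to another new bundle, padded so that its first packet arrives together with a packet of $C$ of lag $4h+sh$.

The first $4h$ packets of $C$ pass before this bundle arrives. The other packets of $C$ have ranks beyond cell 0, and by induction their lags are at least $4h+sh$. The first $h$ packets of the new bundle have ranks in cell 0. They therefore take the next $h$ slots and raise this lower bound by $h$. At the end, the first $4h$ packets of $C$ form a train $X$ of lag 0, and the rest have lags at least $4h+9m$. The route of $C$ has length $1+27m/h\le m$.

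Let $a_s=\min(a+4hs,b-4h)$ for $0\le s<\lceil(b-a)/4h\rceil$. For each $s$ in turn, pad $C$ until the time of $X$ corresponds to lag $a_s$ in $V$, and join the two routes. The ranks in $X$ lie in the first four cells. Those cells contain at most $16h$ packets of $V$, so $X$ has priority over every packet that it is meant to stop.

By induction and Lemma 3.1, junction $s$ leaves these packets with lags $\max(y_i,a_s+4h+i)$. Indeed, they arrive no earlier than $X$. The other packets of $V$ pass before $X$, and the other packets of $C$ arrive after all of $V$ has passed. The last value of $a_s$ is $b-4h$, which gives the claim. $\square$

### 3.2 A preliminary result

We now show that a bundle can be split inside a prescribed cell.

**Lemma 3.3** *For each integer $q$ with $2G\le q\le4G$, there is a construction with at most $m^3/2$ bundles, routes of length $O(m)$, and a distinguished bundle $V$ with the following property. If all bundles are regular and none of certain bad events occurs, then there is a number $\theta$ in cell $q$ such that*

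1. *the packets of $V$ with rank greater than $\theta$ form a train of lag $6m$, and*
2. *the other packets of $V$ have lags less than $3m$.*

*The number $\theta$ may differ among copies of $V$. The bad events have total probability at most $5e^{-u}$ times the number of copies of bundles.*

**Proof:** Let $D$ be the least integer with $(5/4)^D\ge8\sqrt G$. Define
$$\Delta_r=(5/4)^{D-r}h\quad(0\le r\le D),\qquad n_r=2\lceil2\Delta_{r-1}\rceil\quad(1\le r\le D),$$
$$W=n_1+\dots+n_D,\qquad p=(2q+1)h-W/2.$$
Then $4\Delta_{r-1}\le n_r\le6\Delta_r$, and $4h\le W\le24\Delta_0\le240h\sqrt G$. Since $G$ is large,
$$p\ge16h,\qquad p+W\le m/4,\qquad 2W(D+1)^2\le m. \tag{3}$$

We arrange $2^D$ bundles in a tournament with $D$ rounds. In each of them, the first $p$ packets are the *front*, the next $W$ are the *window*, and the rest are the *back*. Packets of the window are initially *active*, and some are *dropped* in each round.

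Each bundle has a type $\rho\in\{1,2\}$, whose only purpose is to prevent unwanted collisions. Let $S_1=2W$ and $S_2=2W(D+1)$. After round $r$, with $\lambda=2\rho m+rS_\rho$, a surviving bundle of type $\rho$ will satisfy the following conditions.

- The front has lags in $[0,m)$.
- The dropped packets have lags in $[2\rho m,\lambda-S_\rho+W)$.
- The active packets form a train of lag $\lambda$, and number at least $W-n_1-\dots-n_r$.
- The back is a train of lag $4\rho m$.

For round 0, pad a new bundle to length $m$ and apply the gates $(p,2\rho m)$ and $(2\rho m+W,4\rho m)$.

For round $r\ge1$, take a bundle $V$ of type $\rho$ and a bundle $U$ of the other type that have come through disjoint tournaments of $r-1$ rounds. Pad one of them so that their active trains have the same time, and join them. The route of $U$ ends here.

Measure slots from this common time. By (3), the groups of packets, taken alone, would use slots in the following disjoint intervals.

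| Group | Slots |
|---|---|
| front of type 2 | $(-5m,-3m)$ |
| front of type 1 | $(-3m,-m)$ |
| dropped packets of type 2 | $(-m,-2DW-W)$ |
| dropped packets of type 1 | $[-2DW,-W)$ |
| the two active trains | $[0,2W)$ |
| back of type 1 | $(m,3m)$ |
| back of type 2 | $(3m,5m)$ |

By Lemma 3.1, the active trains are merged by rank and no other packet is delayed. Declare the packets of $V$ among the first $n_r$ of the merged order to be dropped. With $\lambda=2\rho m+(r-1)S_\rho$, their lags are in $[\lambda,\lambda+n_r)$. The remaining active packets of $V$ have lags in $[\lambda+n_r,\lambda+2W)$.

Apply the gate $(\lambda+n_r,\lambda+S_\rho)$ to $V$. It turns the active packets into a train of lag $\lambda+S_\rho$, and by (3) it does not affect the back. The four conditions now hold for round $r$.

We let the winner of the tournament have type 1, and finish by applying the gate $(2m+DS_1,6m)$ to it. Its active packets and back become one train of lag $6m$. Its other packets have lags less than $3m$.

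There are $3\cdot2^D$ gates, and $2^D\le(10\sqrt G)^4\le m^2/8$. Hence there are at most $m^3/2$ bundles. The active trains have time $O(m)$ after round 0, and each round increases the largest such time by $O(S_2)$. By (3), all routes have length $O(m)$.

It remains to locate the split. We define a *threshold* for each bundle so that its front and dropped packets are exactly those whose ranks are at most the threshold. After round 0, the threshold is the $p$th point of the bundle's Poisson process. This is a sum of $p$ independent exponential variables of mean 1.

Suppose that $U$ and $V$ enter round $r$ with thresholds $\theta_U$ and $\theta_V$. Consider the points of $U$ above $\theta_U$ together with the points of $V$ above $\theta_V$, and let $y$ be the $n_r$th smallest. The new threshold of $V$ is $\theta=\max(\theta_V,y)$. This agrees with the construction, because each active train has at least $n_r$ packets. We use the same definition whether or not the bundles are regular, so the calculation below involves no conditioning on regularity.

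By induction and the strong Markov property, the points of a surviving bundle above its threshold form a Poisson process of rate 1, conditionally on everything revealed so far. The combined process in round $r$ thus has cumulative intensity
$$\Phi(z)=\max(z-\theta_U,0)+\max(z-\theta_V,0).$$
Consequently $E=\Phi(y)$ is a sum of $n_r$ independent exponential variables of mean 1, independent of the earlier rounds. If $E\ge|\theta_U-\theta_V|$, then $y$ is at least as large as both thresholds, and
$$\theta=(\theta_U+\theta_V+E)/2. \tag{4}$$

Define $\hat\theta$ by starting from the thresholds of round 0 and applying (4) in every round, whether or not it is valid. After round $r$, the variable $\hat\theta$ is a weighted sum of independent exponential variables with weights in $[0,1]$. Its mean is $\mu_r=p+(n_1+\dots+n_r)/2$. The sum $v_r$ of the squared weights satisfies
$$v_0=p,\qquad v_r=v_{r-1}/2+n_r/4.$$
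We claim that $v_r\le\Delta_r^2/(4u)$. For $r=0$, this follows from $p\le m\le\Delta_0^2/h$. For $r\ge1$, since $\Delta_r\ge32u$,
$$v_r\le\frac{25}{32}\cdot\frac{\Delta_r^2}{4u}+\frac32\Delta_r\le\frac{31}{32}\cdot\frac{\Delta_r^2}{4u}.$$

A centered exponential variable has moment generating function $e^{-s}/(1-s)\le e^{s^2}$ for $|s|\le1/2$. Taking $s=\pm2u/\Delta_r$ for $\hat\theta$, and $s=-1/4$ for $E$, gives
$$\Pr[\,|\hat\theta-\mu_r|\ge\Delta_r\,]\le2e^{-u},\qquad \Pr[E<n_r/2]\le e^{-n_r/16}\le e^{-u}.$$
These are the bad events. Charge an event of round 0 to its own bundle, and those of a later round to the bundle $U$ that ends there. Each copy of a bundle is charged at most $5e^{-u}$.

If no bad event occurs, then $\theta=\hat\theta$ throughout by induction, because
$$|\theta_U-\theta_V|<2\Delta_{r-1}\le n_r/2\le E.$$
The last threshold differs from $\mu_D=(2q+1)h$ by less than $\Delta_D=h$, so it lies in cell $q$. $\square$

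### 3.3 The main result

**Theorem 3.4** *For all integers $d\ge c\ge2$, there are a leveled network of degree at most 3 with at most $d^{10}$ nodes, and a set of at most $d^{10}$ packets whose paths are shortest paths with congestion $c$ and dilation $d$, on which the random-rank strategy takes $\Omega(cd/\log d)$ steps with probability at least $1-d^{-10}$.*

**Proof:** We first lay out the routes, and then prove two lemmas that bound their lengths and verify the timing. The parameters are chosen last. Until then, assume that all bundles are regular and that no bad event occurs.

For $1\le g\le G$, *generation* $g$ consists of the bundles $V_{g,0},\dots,V_{g,L}$. Each is produced by a separate application of Lemma 3.3 with $q=2(G+g)$. Pad all of them to a common length $\ell_0=O(m)$.

Call a packet *live* if its rank is above the threshold of its bundle, and *spent* otherwise. Let $b_k=2^kh\le m$. The first $b_k$ live packets of $V_{g,k}$ are its *head*, and the other live packets are its *tail*. The $2^k$ cells following cell $2(G+g)$ contain at least $b_k$ live packets of this bundle. Therefore:

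$(*)$ *The head of $V_{j,k}$ has priority over every live packet of generation $j+2^k$ or later.*

Let $T_j=\ell_0+6m+jP$. We extend the routes in phases $0,1,\dots,G-1$. Once phase $j-1$ is complete, the following invariants will hold.

1. The head of $V_{j,k}$ is a train with time $T_j$, and its tail is a train with time $T_j+b_k+m$. Its route has length at least $\ell_0+P-3m$.
2. For $g>j$, the live packets of $V_{g,k}$ form a train. Its time lies in $[T_j+m,T_j+3m]$ and does not depend on the ranks.
3. All spent packets have lags less than $3m$.

Phase 0 uses gates. To $V_{1,k}$ we apply the gate $(6m+b_k,7m+b_k)$, and then we pad its route to length $\ell_0+P$. To each bundle of a later generation we apply the gate $(6m,6m+4hi)$, where $i$ is the least integer with $i(4h+3)\ge P+m$. This adds $3i\le9P/h$ edges and increases the time of the live train by $i(4h+3)$. The invariants now hold for $j=1$.

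In phase $j\ge1$, each bundle $V_{j,k}$ acts as a *blocker*. Its *clients* are all bundles in the generations $g$ with
$$2^k\le g-j<2^{k+1}.$$
Every bundle of a later generation is thus the client of exactly one blocker. Fix a blocker and write $b=b_k$. It has at most $2^k(L+1)\le b/32$ clients, which we number from 0. The *appointments* of client $i$ are the times
$$T_j+3i+s(b+3),\qquad s=0,1,2,\dots.$$
Any two appointments with this blocker differ by at least 3, and each client's first appointment is before $T_j+m$.

To *keep* appointment $t$, we pad the blocker until its head has time $t$ and join it to the client. Appointments are kept in increasing order. The client presents a train whose time is in $[t,t+b]$. The intended effect is that this train follows the head through the junction, and that no other packet is delayed. The train then leaves with time $t+b+3$, which is the client's next appointment. The appointments to be kept are chosen as follows.

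*Case $k\ge1$.* The client presents its whole live train. Let $y$ be the time of this train, and let $t$ be the client's last appointment with $t\le y$. If $y\le t+b$, keep appointment $t$. Otherwise pad the client by one or two edges, so that its train has time $t+b+3$. Then keep consecutive appointments until the time of the train is at least $T_{j+1}+m$. It is then at most $T_{j+1}+3m$, as invariant 2 requires. The client's route gains at most $3(P/b+2)\le9P/b$ edges.

*Case $k=0$.* Here $b=h$, and the client belongs to generation $j+1$. It presents only its tail. Pad it by at most $h+2$ edges so that the time of the tail is an appointment, and keep $m/h$ consecutive appointments. This delays the tail by exactly $m$ steps and uses at most $h+2+3m/h\le m$ edges. The client's head now has time at most $T_j+4m$. Pad the client until that time is $T_{j+1}$. Since its head does not wait during the phase, its route gains between $P-3m$ and $P$ edges in all. This gives invariant 1.

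The route of a blocker ends with its phase, and the routes of generation $G$ end with phase $G-1$. All routes are defined from the intended times, so we can bound their lengths before checking those times.

**Lemma 3.5** *Whenever a client keeps an appointment, its route has length at most $\ell_0+P/2$. Every route in the construction has length $O(P)$.*

**Proof:** For each $k\ge1$, a bundle is the client of a blocker with index $k$ in at most $2^k$ phases. These phases add at most $2^k\cdot9P/b_k=9P/h$ edges. Phase 0 adds at most the same number. The case $k=0$ adds at most $m$ edges before its final padding. The total is at most
$$9P(L+1)/h+m\le9P/32+P/20<P/2.$$
The final padding adds at most $P$ edges. Every appointment kept in phase $j$ is before $T_{j+1}+m$, so acting as a blocker adds at most $P+m+3$ more. The remaining routes are bounded by Lemmas 3.2 and 3.3. $\square$

**Lemma 3.6** *Every appointment that is kept has its intended effect.*

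**Proof:** We use induction on the order in which the junctions are built. Consider an appointment $t$ with a blocker whose head has $b$ packets. Divide the packets at the junction into five groups.

- The blocker's head and the presented train. By $(*)$ and part 2 of Lemma 3.1, this group behaves as intended when it is alone. It uses slots in $[t,t+b+m)$.
- The blocker's tail. Its times are at least $t+b+m$.
- The client's head, if only the tail is presented. It has at most $m$ packets, and the gap behind it is less than $m$. Its times are therefore in $[t-2m,t)$.
- The blocker's spent packets. Their lags are less than $3m$, while the head's lag is at least $6m$. By invariant 1, their times are in $[\ell_0+P-3m,\,t-3m)$.
- The client's spent packets. By Lemma 3.5, their times are less than $\ell_0+P/2+3m\le\ell_0+P-3m$.

Each of the last four groups belongs to a single bundle, and so is not delayed when it is alone. The five ranges are disjoint. Part 3 of Lemma 3.1 completes the proof. $\square$

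The invariants follow. In particular, the head of $V_{G,0}$ is not delivered before step $T_G>GP$. We unroll the base network toward the last node of this bundle's route, so that one copy of the bundle has its full route.

By Lemma 3.5, the dilation is at most $\kappa P$ for an absolute constant $\kappa\ge1$. Choose
$$u=\lceil20\ln d\rceil,\qquad P=\lfloor d/\kappa\rfloor,\qquad G=\left\lfloor\frac{\min(c,P)}{1280h}\right\rfloor.$$
If $G<G_0$, then $c=O(\log d)$, and $c$ packets on one path of length $d$ prove the theorem. Otherwise (2) holds, and $GP=\Omega(cd/\log d)$.

Since $G(L+1)\le m$, the base network has at most $m(m^3/2+m)\le m^4$ bundles. It has $n_0\le m^4(d+1)$ nodes. The unrolled network has at most $n_0^2\le d^{10}/2$ nodes, and it has $B\le m^4n_0\le d^9/6$ copies of bundles. The probability that some copy is irregular or some bad event occurs is at most $6Be^{-u}\le d^{-10}$.

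By averaging, we can fix the sizes of all copies so that the conditional probability of failure is still at most $d^{-10}$. These sizes are at most $m$, since otherwise failure would be certain. Given the sizes, the ranks are independent and uniform on $(0,32Gh]$, as the strategy requires. There are at most $mB\le d^{10}/2$ packets, and the congestion is at most $2m\le c$.

Adding a separate path of length $d$ that carries $c$ packets makes the congestion and dilation exactly $c$ and $d$. Finally, every directed path in a leveled network is a shortest path, even if the directions of the edges are ignored. $\square$

## 4 A counterexample with initial delays

The on-line algorithm in Section 2 of [5] begins by delaying each packet for a random number of steps, at most $O(c)$. Our construction depends on exact timing, so one might hope that such delays would repair the random-rank strategy. When $d$ is a sufficiently large power of $c$, they do not, even if they are chosen with knowledge of all paths and ranks.

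**Observation 4.1** *For all sufficiently large $c$ and all $d\ge c^5$, there is a routing problem on an acyclic network of degree 3, with at most $c^{11}$ packets, congestion at most $c$, and dilation at most $d$, that has the following property. With probability at least $1-e^{-c}$ over the ranks, the strategy takes $\Omega(cd/\log c)$ steps for every assignment of initial delays between $0$ and $d/c^4$.*

**Proof:** Take the base network of Section 3, without unrolling it, with
$$u=\lceil20\ln c\rceil,\qquad P=\lfloor d/(2\kappa)\rfloor,\qquad G=\lfloor c/(1280h)\rfloor.$$
It has at most $m^4$ bundles and dilation at most $d/2$. Fix the sizes of the bundles as before. Without delays, routing takes $GP=\Omega(cd/\log c)$ steps or more, except with probability $6m^4e^{-u}\le c^{-16}$. We insert, after the first edge of every route, a section that undoes the delays.

Let $Z=\lfloor d/c^4\rfloor\ge m$. Add one packet, the *pilot*, with a route of its own. Suppose that it has the smallest rank of all, and let $\delta\le Z$ be its delay. The pilot visits the bundles one after another. On each visit, we pad the bundle until its route is $Z$ edges longer than the pilot's. We then join the two routes $2Z+m$ times, padding the pilot by one edge between consecutive junctions.

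Before the visit, the bundle's packets have lags $y_0<y_1<\cdots$ with $0\le y_i\le Z+i$. They need not be in order of rank. The pilot never waits at a junction. At junction $s$, counted from 0, its time corresponds to lag $\delta-Z+s$ in the bundle. By induction and part 2 of Lemma 3.1, the lags after this junction are
$$\max(y_i,\ \delta-Z+s+1+i),\qquad i=0,1,\dots.$$
After $2Z$ junctions, they are consecutive.

At each later junction, the pilot takes the first packet's slot. That packet competes with the second, the loser competes with the third, and so on. This is one pass of bubble sort. After $m$ passes the bundle is in order of rank, and is a train of lag $\delta+Z+m$.

When all visits are over, pad the bundles to a common length. This length is at most $1+12m^4Z+Z\le d/2$. All bundles are now trains with the same time, just as they would be after their first edges if there were no delays. The rest of the routing is therefore the original one, shifted in time.

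The probability that the pilot has the smallest rank and the original construction succeeds is at least $1/(m^5+1)-c^{-16}\ge c^{-5}$. Neither event involves the delays. Among $c^6$ disjoint copies of the whole problem, at least one succeeds with probability at least $1-e^{-c}$. $\square$

## References

[1] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. *Journal of the ACM*, 48(1):39–69, 2001.

[2] M. Andrews and L. Zhang. The effects of temporary sessions on network performance. *SIAM Journal on Computing*, 33(3):659–673, 2004.

[3] I. Cidon, S. Kutten, Y. Mansour, and D. Peleg. Greedy packet scheduling. *SIAM Journal on Computing*, 24(1):148–157, 1995.

[4] F. T. Leighton, B. M. Maggs, A. G. Ranade, and S. B. Rao. Randomized routing and sorting on fixed-connection networks. *Journal of Algorithms*, 17(1):157–205, 1994.

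[5] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. *Combinatorica*, 14(2):167–186, 1994.

[6] Y. Mansour and B. Patt-Shamir. Greedy packet scheduling on shortest paths. *Journal of Algorithms*, 14(3):449–465, 1993.

[7] F. Meyer auf der Heide and B. Vöcking. Shortest-path routing in arbitrary networks. *Journal of Algorithms*, 31(1):105–131, 1999.

[8] R. Ostrovsky and Y. Rabani. Universal $O(\text{congestion}+\text{dilation}+\log^{1+\varepsilon}N)$ local control packet switching algorithms. In *Proceedings of the 29th Annual ACM Symposium on Theory of Computing*, pages 644–653, 1997.

[9] C. Scheideler. *Universal Routing Strategies for Interconnection Networks*. Lecture Notes in Computer Science 1390. Springer, 1998.
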